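\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\emperr}{\widehat{\err}}

\title{Threshold Learners Give Away an Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bassily, Moran, Nachum, Shafer and Yehudayoff proved that a learner
generalizes if its output has little mutual information with its sample, and
that no proper consistent learner for thresholds can keep this information
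bounded as the domain grows. We give a short proof of their lower bound, in
the optimal form $\Omega(\log\log N)$ for a domain of size $N$ and every sample
size $m\geq 2$.

Earlier proofs extract a hard distribution from the learner by an induction on
matrices of probability distributions. We write the distributions down
directly and count the edges of a hypercube. The only fact about information
that the argument needs takes one application of Jensen's inequality, and the
same fact gives the generalization theorem.
\end{abstract}

\section{Introduction}

How much must the output of a learning algorithm $\cA$ say about its sample
$S$? \citet{BMNSY} measure this by the mutual information
\[
I(S;\cA(S)).
\]
When this quantity is small, a relation that the output rarely has with a
fresh sample is one that it rarely has with its own sample. Applied to the
relation ``the output overfits the sample'', this principle gives their
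generalization theorem. We show that their lower bound for thresholds, the
technically hardest theorem of their paper, follows from applying it to
another relation: ``the output names a point of the sample''.

\subsection{Results}

Definitions appear in Section~\ref{sec:prel}. The statements below are known;
our contribution concerns their proofs.

\paragraph{Generalization and its sharpness.}
A learner that reveals at most $d$ bits about $m$ examples overfits by more
than $\varepsilon$ with probability less than $(d+1)/(2m\varepsilon^2-1)$
(Theorem~\ref{thm:gen}). We prove this, with the original constants, in a few
lines. That argument is a compressed form of the standard one, and we claim no
new idea in it. To show that the bound is sharp, we replace the random set
system of \citet{BMNSY} by a partition into blocks
(Proposition~\ref{prop:sharp}).

\paragraph{The lower bound for thresholds.}
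Our main contribution is a new proof that every proper consistent learner for
thresholds on $N$ points, randomized or not, reveals
\[
\Omega(\log\log N)
\]
bits on some realizable distribution (Theorem~\ref{thm:lower}). This includes
the original bound $\Omega((\log\log N)/m^2)$. The proof rests on one
observation. If two integers differ in a single binary digit, then a threshold
that separates them allows one of the two to identify the other. No outside
result other than Jensen's inequality is used.

\subsection{Related Work}

\paragraph{Earlier proofs of the lower bound.}
\citet{BMNSY} record the output distributions of the learner in an
$N\times N$ matrix. By induction they find a row with many distributions that
put half their mass on pairwise disjoint sets. They then distinguish a row case
from a column case, condition on the shape of the sample, and apply a sequence
of Fano-type lemmas. \citet{NSY} remove the factor $1/m^2$ by adding a lemma on
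randomly permuted samples to this argument. These are the only two proofs we
know of.

We owe three things to these works: the shape of the hard distribution (a
filler, a fixed point and a spread of light points), the dichotomy in the
inductive step (the output falls in one half of an interval or in the other),
and the idea of using all orderings of the sample. Our proof does without the
matrix, the induction, the conditioning and the permutation lemma.
\citet{LM} use Ramsey theory to treat learners that need not be proper or
consistent, with a much weaker dependence on $N$.

\paragraph{Common prefixes.}
Decoding a point that lies between the inputs through its longest common
prefix with one of them is an idea of \citet[Lemma~3.3]{BNSV}, from their lower
bound for the private interior point problem. They work in a large base and use
privacy to show that the prefix is not too long. Here the two points differ in
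exactly one bit, and the symmetry between them takes the place of privacy.
For the link between information lower bounds and identifying training
examples in another setting, see \citet{ADHLR}.

\paragraph{Change of measure.}
Lemma~\ref{lem:fresh} is a standard relative of Fano's inequality, and its
proof is the usual proof of the Donsker--Varadhan inequality. Versions of it
appear in the first generalization proof of \citet{BMNSY} and in
\citet[inequality~(10)]{LFG}. Related generalization bounds are due to
\citet{RZ} and \citet{XR}.

\section{Preliminaries}\label{sec:prel}

\subsection{Learning}

An \emph{example} is a pair $(x,y)\in\cX\times\{0,1\}$, and a \emph{sample} is
a sequence of $m$ examples. A \emph{learner} $\cA$ is a possibly randomized map
from samples to \emph{hypotheses} $h:\cX\to\{0,1\}$. We write $\err(h;\cD)$ for
the probability that $h$ mislabels an example drawn from $\cD$, and
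$\emperr(h;S)$ for the fraction of $S$ that it mislabels.

A distribution or a sample is \emph{realizable} by a class $\cH$ if some member
of $\cH$ has zero error on it. A learner for $\cH$ is \emph{proper} and
\emph{consistent} if on every realizable $S$ it returns some $h\in\cH$ with
$\emperr(h;S)=0$.

\subsection{Mutual Information}

Logarithms are to base $2$. Let $S$ and $h$ be discrete random variables with
joint law $P_{S,h}$ and marginals $P_S$ and $P_h$. Their mutual information is
\[
I(S;h)=-\E\log R(S,h),
\qquad\text{where}\qquad
R(s,f)=\frac{P_S(s)P_h(f)}{P_{S,h}(s,f)}.
\]
For general variables with finite mutual information, take $R$ to be the
reciprocal of the density of $P_{S,h}$ with respect to $P_S\times P_h$. The
next proof is then unchanged.

\begin{lemma}\label{lem:fresh}
Let $S'$ be distributed as $S$ and independent of $h$, and let $t\geq0$. If a
set $E$ satisfies $\Pr[(S',h)\in E]\leq 2^{-t}$, then
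\[
t\cdot\Pr[(S,h)\in E]<I(S;h)+1 .
\]
\end{lemma}

\begin{proof}
Let $W$ equal $2^t$ on $E$ and $1$ elsewhere, so that
$\E\,W(S',h)\leq 1+(2^t-1)2^{-t}<2$. By Jensen's inequality and the definition
of $R$,
\begin{align*}
t\cdot\Pr[(S,h)\in E]-I(S;h)
&=\E\log\bigl(W(S,h)R(S,h)\bigr)\\
&\leq\log\E\bigl[W(S,h)R(S,h)\bigr]
\leq\log\E\,W(S',h)<1. \qedhere
\end{align*}
\end{proof}

\section{Little Information Prevents Overfitting}

The first application of the lemma is immediate.

\begin{theorem}[\citealp{BMNSY}]\label{thm:gen}
Let $S\sim\cD^m$ and $h=\cA(S)$, and suppose that $I(S;h)\leq d$. For every
$\varepsilon>0$ with $2m\varepsilon^2>1$,
\[
\Pr\bigl[\,|\emperr(h;S)-\err(h;\cD)|>\varepsilon\,\bigr]
<\frac{d+1}{2m\varepsilon^2-1}.
\]
\end{theorem}

\begin{proof}
With an independent sample $S'$ in place of $S$, the event has probability at
most $2e^{-2m\varepsilon^2}\leq 2^{-(2m\varepsilon^2-1)}$ by Hoeffding's
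inequality.\footnote{The mean of $m$ i.i.d.\ variables with values in $[0,1]$
deviates from its expectation by more than $\varepsilon$ with probability at
most $2e^{-2m\varepsilon^2}$ \citep{Hoeffding}.}
Apply Lemma~\ref{lem:fresh} with $t=2m\varepsilon^2-1$.
\end{proof}

\subsection{The Bound is Sharp}

For constant $d$ and $\varepsilon$, the bound decays only as $1/m$. This rate
is attained by a learner that memorizes $O(m)$ bits with probability about
$1/m$.

\begin{proposition}\label{prop:sharp}
Let $|\cX|=N\geq4m$, and let $\cD$ be uniform on $\cX\times\{1\}$. Some
deterministic learner has $I(S;\cA(S))\leq9$ and empirical error $0$, yet has
true error at least $1/2$ with probability at least $1/m$.
\end{proposition}

\begin{proof}
Partition $\cX$ into $4m$ blocks, each of size at most
$\lceil N/(4m)\rceil\leq N/(2m)$, and fix a set $G$ of $\lceil N/m\rceil$
points. If the first sample point is in $G$, output the indicator of the union
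of the blocks that meet the sample. Otherwise output the constant $1$. The
first case has probability between $1/m$ and $2/m$. In that case at most $N/2$
points are labeled $1$, and there are at most $2^{4m}$ possible outputs. The
mutual information equals the entropy of the output, which is at most
$1+\frac2m\cdot4m=9$.
\end{proof}

\section{A Lower Bound for Thresholds}

Let $\cX=\{0,1,\dots,2^n-1\}$. The class of thresholds is
$\cT=\{f_k:k\in\cX\}$, where $f_k(x)=\one[x\geq k]$.

\begin{theorem}[\citealp{BMNSY,NSY}]\label{thm:lower}
Let $n,m\geq2$, and let $\cA$ be a proper consistent learner for $\cT$ with
sample size $m$, possibly randomized. There is a realizable distribution $\cD$
such that, for $S\sim\cD^m$,
\[
I(S;\cA(S))=\Omega(\log n)=\Omega(\log\log|\cX|),
\]
where the implied constant is universal.\footnote{The condition $m\geq2$ is
necessary. Given one example, a learner can return $f_0$ or $f_{2^n-1}$
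according to the label, and so reveal at most one bit.}
\end{theorem}

The plan is to use the output to guess a low-probability point of the sample.
We first explain how to guess when there are just two examples.

\subsection{Warm Up: Two Examples}

Put $r=n-1$ and $V=\{0,\dots,2^r-1\}\subset\cX$. Write the elements of $V$ with
$r$ bits, most significant first, and call two of them \emph{neighbors} if they
differ in exactly one bit. For $x\in V$, define a guess at a neighbor of $x$ by
\[
g_x(f_k)=\text{$x$ with one bit flipped, the first at which it differs from $k$.}
\]
If $k=x$ or $k\notin V$, let $g_x(f_k)$ be any fixed neighbor of $x$.

\begin{lemma}\label{lem:guess}
If $u<v$ are neighbors and $f_k$ is consistent with $(u,0)$ and $(v,1)$, then
$g_u(f_k)=v$ or $g_v(f_k)=u$.
\end{lemma}

\begin{proof}
Say $u$ and $v$ differ in bit $i$. Since $u<k\leq v$, the number $k$ shares
their first $i-1$ bits. In bit $i$ it disagrees with one of them, and flipping
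bit $i$ of that one gives the other.
\end{proof}

\subsection{Proof for Every Sample Size}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $z=(2^n-1,1)$. This example agrees with every threshold, and its point is
outside $V$. For $x\in V$ and $b\in\{0,1\}$, let $\cD_{x,b}$ give mass
\[
\frac1m\ \text{ to }(x,b),\qquad
\frac1{mr}\ \text{ to }(y,\one[y>x])\text{ for each neighbor $y$ of $x$},\qquad
1-\frac2m\ \text{ to }z .
\]
This distribution is realized by $f_{x+1-b}$. For $S\sim\cD_{x,b}^m$, put
\[
p_{x,b}=\Pr\bigl[\text{the point $g_x(\cA(S))$ occurs in $S$}\bigr].
\]
The guess is always a neighbor of $x$, so it occurs in an independent sample
with probability at most $m\cdot\frac1{mr}=\frac1r$. By Lemma~\ref{lem:fresh},
\begin{equation}\label{eq:info}
I(S;\cA(S))>p_{x,b}\log r-1 .
\end{equation}

It remains to show that some $p_{x,b}$ is large. Consider the samples that
consist, in any order, of $(u,0)$, $(v,1)$ and $m-2$ copies of $z$, where $u<v$
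are neighbors. There are $r2^{r-1}\cdot m(m-1)$ such samples. Each has
probability
\[
w=\frac1m\cdot\frac1{mr}\Bigl(1-\frac2m\Bigr)^{m-2}\geq\frac1{e^2m^2r}
\]
under both $\cD_{u,0}^m$ and $\cD_{v,1}^m$.\footnote{The power equals $1$ for
$m=2$, and equals $(1+\frac2{m-2})^{-(m-2)}\geq e^{-2}$ for $m>2$.}
Whatever $\cA$ returns on it, one of the guesses $g_u$ and $g_v$ succeeds, by
Lemma~\ref{lem:guess}. So the sample contributes at least $w$ to
$p_{u,0}+p_{v,1}$. Averaging over the $2^{r+1}$ pairs $(x,b)$ gives
\begin{equation}\label{eq:count}
\frac1{2^{r+1}}\sum_{x,b}p_{x,b}
\geq\frac{r2^{r-1}\,m(m-1)\,w}{2^{r+1}}
\geq\frac{m-1}{4e^2m}>\frac1{60}.
\end{equation}
Hence some $\cD_{x,b}$ has $I(S;\cA(S))>\frac1{60}\log(n-1)-1$.
\end{proof}

\subsection{Remarks}

\paragraph{Small domains.}
The bound just obtained is $\Omega(\log n)$ once $n$ exceeds an absolute
constant. For the remaining $n$, it is enough to note that $1/8$ of a bit can
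always be forced. Let $s_0=(z,\dots,z)$, and choose a label $b$ that
$\cA(s_0)$ gives to the point $0$ with probability at least $1/2$. Put mass
$1/m$ on $(0,1-b)$ and the rest on $z$; this is realized by $f_b$. Then
$P_S(s_0)=(1-1/m)^m\in[\frac14,\frac12]$, and by consistency an output $h$ with
$h(0)=b$ implies $S=s_0$. Since KL-divergence is nonnegative,
\[
I(S;h)=\E_h\,\mathsf{KL}(P_{S|h}\,\|\,P_S)
\geq\Pr[h(0)=b]\cdot\log\frac1{P_S(s_0)}\geq\frac18 .
\]
The larger of $\frac18$ and $\frac1{60}\log(n-1)-1$ is at least
$\frac1{600}\log n$, so Theorem~\ref{thm:lower} holds with this constant for
all $n,m\geq2$.

\paragraph{One family is hard for all learners.}
The distributions $\cD_{x,b}$ do not depend on $\cA$. By \eqref{eq:info} and
\eqref{eq:count}, a uniformly random one makes every proper consistent learner
reveal more than $\frac1{60}\log(n-1)-1$ bits in expectation. \citet{NSY}
derive the existence of such a distribution over distributions from Sion's
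minimax theorem. Here it is explicit.

\end{document}
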